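# Multiscale Semi-Proximal Mirror-Prox: the O(1/t) Rate for Dense Nuclear-Norm Problems in Amortized Õ(n²) Operations per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized Mirror-Prox algorithm for composite convex problems, saddle point problems and monotone variational inequalities with two blocks of variables. One block is proximal-friendly, and the other is an $n\times n$ matrix under a nuclear-norm constraint and penalty. Suppose that the operator is bounded and Lipschitz, with matrices measured in the Frobenius norm, and that an oracle of variance $\sigma^2$ evaluates it on a neighborhood of the domain. The algorithm then reaches accuracy $\epsilon$ with $\tilde O(1/\epsilon+\sigma^2/\epsilon^2)$ oracle and prox calls. Using matrix multiplication of any exponent $\omega\le5/2$, it spends an amortized $\tilde O(n^2)$ exact arithmetic operations per call. No rank or eigengap condition is needed.

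For an exact oracle the total is $\tilde O(n^2/\epsilon)$ operations, whereas Mirror-Prox takes $\tilde O(n^\omega/\epsilon)$ and its semi-proximal variant computes $O(1/\epsilon^2)$ leading singular pairs. For minimizing a globally smooth convex function with exact values and gradients, we obtain $\tilde O(n^2/\sqrt\epsilon+n^\omega)$. Conversely, any $\tilde O(n^2/\epsilon)$ algorithm for these saddle point problems multiplies orthogonal matrices, to constant relative Frobenius error, in $\tilde O(n^{5/2})$ operations.

## 1 Introduction

Composite problems
$$\min_x\ f(x)+h(x),$$
with a convex loss $f$ and a convex regularizer $h$, are usually solved in one of two ways. Proximal methods [3, 4, 5] have the best convergence rates, but they evaluate the proximal operator of $h$ at every step. Conditional gradient methods [6] need only a linear minimization oracle (LMO). The standard argument for the second family is the nuclear norm on $n\times n$ matrices. Its LMO is one leading singular pair. Its proximal operator is a full singular value decomposition, which costs about $n^\omega$ operations, where $\omega$ is the exponent of matrix multiplication.

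**The scope of this paper.** He and Harchaoui [1, 2] combined the two families in order to treat

(i) stochastic composite minimization,
$$\min_{x_1\in X_1,\ x_2\in X_2}\ \mathbb E f(x_1,x_2,\xi)+h_1(x_1)+h_2(x_2),\tag{1}$$

(ii) stochastic composite saddle point problems,
$$\min_{x_1\in X_1}\max_{x_2\in X_2}\ \mathbb E\Psi(x_1,x_2,\xi)+h_1(x_1)-h_2(x_2),\tag{2}$$

with $h_1$ proximal-friendly and $h_2$ LMO-friendly. We study their motivating case, in which $X_2$ is the unit nuclear-norm ball and $h_2=\lambda\|\cdot\|_{\rm nuc}$ with $\lambda\ge0$.

On smooth problems their algorithm takes $O(1/\epsilon)$ Mirror-Prox steps and makes $O(1/\epsilon^2)$ LMO calls. In high dimension, no method that assembles its output from LMO answers can make fewer [7]. With an exact oracle and dense data, one therefore pays either $n^\omega/\epsilon$ or at least $n^2/\epsilon^2$ operations. We ask whether the proximal rate can be had at essentially the cost of reading one gradient per step.

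To our knowledge, other work leaves this question open.

- The LMO count $O(1/\epsilon^2)$ has been extended to nonsmooth problems [8, 9].
- For bilinear eigenvalue problems, random sketches of the matrix exponential give $\tilde O(1/\epsilon)$ steps with $\tilde O(1/\epsilon)$ random vectors each [10], or $\tilde O(1/\epsilon^2)$ steps with one vector each [11]. Both need $\tilde O(\epsilon^{-5/2})$ matrix-vector products.
- Low-rank decompositions suffice for the matrix exponentiated gradient method under strict complementarity and a warm start [12].

**Our contribution.** We answer the question affirmatively when the oracle is available on a neighborhood of the domain. The table counts the work on the matrix block outside the oracle, with problem constants and logarithms suppressed.

| Problem | Exact prox | LMO-based | This paper ($\omega\le5/2$) |
|---|---|---|---|
| Lipschitz operator, exact oracle | $n^\omega/\epsilon$ | $\epsilon^{-2}$ LMO calls | $n^2/\epsilon$ |
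| Smooth minimization, exact oracle | $n^\omega/\sqrt\epsilon$ | $\epsilon^{-1}$ LMO calls | $n^2/\sqrt\epsilon+n^\omega$ |

The main theorem also covers noisy oracles and discontinuous operators. Exponents below $5/2$ are classical [13]. With ordinary multiplication a step costs $\tilde O(n^{5/2})$ instead of $n^3$. Proposition 3.3 shows that reaching $n^2$ requires some form of fast multiplication.

The algorithm never forms the exact matrix iterate. It estimates the change of the iterate over each dyadic time interval of length $m$ from about $m^2$ random vectors, which costs $\tilde O(n^2m)$ when $\omega\le5/2$. To absorb the resulting errors, we need the squared changes to be summable *at every time scale*. Mirror-Prox guarantees this only for single steps. We enforce it at all scales by pulling the dual iterate slightly back at the end of every dyadic interval. The rate loses only a constant factor.

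Several ingredients are borrowed. The basic step is dual extrapolation [14]. The pull-back is the Lookahead step of [15], which was applied to games, also in nested form, in [16]. The estimator is a multilevel version [17] of the sketch in [10]. Amortizing low-rank updates through fast multiplication follows interior point methods [18]. The linear algebra rests on [19, 20, 21], and the accelerated bound uses the primal-dual view of acceleration from [22].

## 2 Multiscale Semi-Proximal Mirror-Prox

### 2.1 The situation

**Structured variational inequalities.** Let $\mathbb S^n$, $n\ge2$, be the space of symmetric matrices, and put
$$\Delta=\{X\succeq0:\operatorname{tr}X=1\},\qquad\Delta^+=\{X\in\mathbb S^n:\operatorname{dist}_F(X,\Delta)\le\tfrac12\}.$$
We work on $\mathcal Z=U\times\Delta$, with an operator $F=(F_1,F_2)$ and a composite term $H$. Section 4.1 puts (1) and (2) in this form.

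**(A.1)** *Proximal block.* $U$ is a convex subset of a finite-dimensional space with norm $\|\cdot\|$. The functions $\varphi,h:U\to\mathbb R$ are convex, and closed when extended by $+\infty$. The function $\varphi$ is 1-strongly convex and has minimum $0$. A *prox call* returns
$$\operatorname*{argmin}_{u\in U}\{\varphi(u)+s\,h(u)-\langle\chi,u\rangle\}$$
for given $\chi$ and $s\ge0$.

**(A.2)** *Composite term.* $H(u,X)=h(u)+\langle C,X\rangle$ for a given $C\in\mathbb S^n$.

**(A.3)** *Operator.* Put $\|(u,X)\|^2=\|u\|^2+\|X\|_F^2$. There are $L,M\ge0$ and $G>0$ such that, on $U\times\Delta^+$,
$$\|F(z)-F(z')\|_*\le L\|z-z'\|+M,\qquad\|F_2(z)\|_F\le G.$$

We write $\Theta=\sup_U\varphi+\log n$, and $D$ for the diameter of $\mathcal Z$.

**Stochastic oracle.**

**(C.1)** At $z\in U\times\Delta^+$ the oracle returns $g(z,\xi)$, with fresh randomness $\xi$, such that $\mathbb Eg(z,\xi)=F(z)$ and $\mathbb E\|g(z,\xi)-F(z)\|_*^2\le\sigma^2$. Elsewhere it may answer arbitrarily.

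**Cost model.** Exact real arithmetic, square roots, comparisons and Gaussian samples have unit cost. Fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. QR factorization and inversion then cost $k^\omega$ up to logarithms [19]. Put
$$\bar\omega=\max\{2,\omega-\tfrac12\},\qquad c(k)=n^2\min\{k,n\}^{\omega-2}\ \le\ n^{\bar\omega}\sqrt k.\tag{3}$$
For $k\le n$, a matrix product with dimensions $n,n,k$, in any order, costs $O(c(k))$.

The algorithm takes $T=2^J\ge2$ steps and has a failure parameter $\beta\in(0,\frac12]$. Set
$$\ell=\log\frac{nT(2+\|C\|_F/G)}{\beta},\qquad\zeta=e^{-\ell},\qquad\alpha=\frac1{J+2},\qquad K=\lceil K_0\ell^3\rceil,$$
where $K_0$ is a large absolute constant. The notation $\tilde O$ hides powers of $\ell$.

### 2.2 The algorithm

A *dual state* is a triple $y=(\chi,Y,\tau)$ with $\tau\ge0$. Given a stepsize $\eta$, it defines the point $z(y)=(u(y),X(y))$, where
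$$u(y)=\operatorname*{argmin}_{u\in U}\{\varphi(u)+\tau\eta h(u)-\langle\chi,u\rangle\},\qquad X(y)=\frac{\exp(Y-\tau\eta C)}{\operatorname{tr}\exp(Y-\tau\eta C)}.$$
For $g=(g^1,g^2)$, write $[g]=(-\eta g^1,-\eta g^2,1)$.

States are indexed by *nodes* $a\in\{0,\frac12,1,\dots,T-\frac12\}$, which form a tree with root $0$:

- For an integer $a\ge1$, let $m_a$ be the largest power of two dividing $a$. The parent of $a$ is $a^-=a-m_a$.
- For a half-integer $a$, let $m_a=1$ and $a^-=a-\frac12$. These nodes are the *leaves*.

We write $z_a=(u_a,X_a)=z(y_a)$. The algorithm computes $u_a$ exactly, but only an estimate $\hat X_a$ of $X_a$.

The routine $\mathrm{LR}(A,k)$ returns a factored symmetric approximation of $A$ of rank at most $2k$ (Fact 1 below). The routine $\mathrm{Query}(a)$ calls the oracle at $\hat z_a=(u_a,\hat X_a)$ and projects the matrix part of the answer onto the Frobenius ball of radius $1/\eta$.

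> **Algorithm 1. Multiscale Semi-Proximal Mirror-Prox**
>
> **Input:** $T$, $\eta$, $\beta$, and an integer $r\ge1$.
>
> **[1]** Replace $C$ by $\mathrm{LR}(C,K^2r)$. Set $y_0=0$, $P_0=-\eta C$, $B_0=I/\sqrt n$ and $W_0=\hat X_0=I/n$.
>
> **for** $t=0,\dots,T-1$ **do**
>
> **[2]** If $t>0$, run $\mathrm{Sketch}(t)$. Set $g_t=\mathrm{Query}(t)$ and $y_{t+1/2}=y_t+[g_t]$.
>
> **[3]** Run $\mathrm{Sketch}(t+\frac12)$. Set $g_{t+1/2}=\mathrm{Query}(t+\frac12)$ and $y=y_t+[g_{t+1/2}]$.
>
> **[4]** For $m=1,2,4,\dots,m_{t+1}$ in this order, set $y\leftarrow(1-\alpha)y+\alpha y_{t+1-m}$. Then set $y_{t+1}=y$.
>
> **end for**
>
> **Output:** Let $(\bar u,\hat X_{\rm av})$ be the average of $\hat z_b$ over the leaves $b$. Return $\bar z=(\bar u,\bar X)$, where $\bar X=\mathrm{Round}(\hat X_{\rm av})$.

The routine $\mathrm{Sketch}(a)$ uses $k=K^2m_a^2$ and the convention $Y_0/\tau_0=0$.

- **(a)** Set $P_a=P_{a^-}+\mathrm{LR}(Y_a/\tau_a-Y_{a^-}/\tau_{a^-},k)$, kept in tridiagonalized form (Lemma 4.1).
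- **(b)** With $\tau_aP_a$ as a preconditioner, set up a symmetric operator $E_a$ that approximates a multiple of $X_a^{1/2}$ (Lemma 4.2).
- **(c)** Draw $\Omega',\Omega\in\mathbb R^{n\times k}$ with independent $N(0,1/k)$ entries. If $k\ge n$, take $\Omega'=\Omega=I$ instead. Let $B_a$ be the positive multiple of $E_a$ with $\|B_a\Omega'\|_F=\|B_{a^-}\Omega'\|_F$.
- **(d)** Set $W_a=W_{a^-}+B_a\Omega\Omega^TB_a-B_{a^-}\Omega\Omega^TB_{a^-}$ and $\hat X_a=W_a/\operatorname{tr}W_a$.

The operators $E_a$ and $B_a$ are accessed only through their products with these blocks of vectors.

The routine $\mathrm{Round}$ first computes $A=\mathrm{LR}(\hat X_{\rm av},K^2T^2)$. For each $\gamma\in\{4,2,1,\dots,1/T\}$ it finds a point of $\Delta$ within Frobenius distance $\zeta$ of the Euclidean projection of $A-\gamma C/G$ onto $\Delta$. It returns the candidate with the least value of $\langle C,X\rangle+G\|X-A\|_F$.

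If a division by zero occurs, the algorithm returns $z_0$. The output is therefore always feasible.

## 3 Convergence Results

### 3.1 Main Results

As in [1], we bound the resolution of the execution protocol, here with a term that pays for rounding. For $z\in\mathcal Z$, put
$$\mathrm{Res}(z)=\frac1T\sum_{\text{leaves }b}\big[\langle F(\hat z_b),\hat z_b-z\rangle+h(u_b)\big]+\langle C,\bar X\rangle+G\|\bar X-\hat X_{\rm av}\|_F-H(z).$$

**Theorem 3.1.** *Assume (A.1)–(A.3) and (C.1). Let $0<\eta\le1/(8(L+G))$ and $r\ge\min\{\operatorname{rank}C,(\eta T\|C\|_F)^2\}$. Algorithm 1 uses at most $2T$ oracle calls, $2T$ prox calls, $O(T)$ vector operations in the proximal block, and*
$$\tilde O\big(n^{\bar\omega}T+c(r)\big)$$
*further operations. There are an event of probability at least $1-\beta$ and a random variable $\Xi\ge0$ such that, on this event,*
$$\mathrm{Res}(z)\le\frac{4\varphi(u)}{\eta T}+\Xi\qquad\text{for all }z=(u,X)\in\mathcal Z,$$
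*and*
$$\mathbb E\,\Xi\le O(1)\Big(\frac{\log n}{\eta T}+\eta(M^2+\sigma^2)+\frac{\sigma D}{\sqrt T}\Big).$$
*If $\sigma=0$, the last term is absent and $U$ may be unbounded.*

The resolution controls the usual error measures (Section 4.1). The hypotheses in the following three cases are understood on $U\times\Delta^+$.

(i) If $F$ is monotone, then $\langle F(z),\bar z-z\rangle+H(\bar z)-H(z)\le\mathrm{Res}(z)$.

(ii) If $F$ is a subgradient field of a convex $f$, then $(f+H)(\bar z)-(f+H)(z)\le\mathrm{Res}(z)$.

(iii) If $F$ and $H$ come from a composite convex-concave function $\mathcal L(p,q)$, then $\mathcal L(\bar p,q)-\mathcal L(p,\bar q)\le\mathrm{Res}(z)$ for $z=(p,q)$.

In each case, the *error* of $\bar z$ is the supremum of the left side over $z\in\mathcal Z$. We call $\bar z$ a *stochastic $\epsilon$-solution* if, outside an event of probability $\beta$, its error is bounded by a nonnegative random variable of mean at most $\epsilon$.

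### 3.2 When F is monotone

**Proposition 3.1.** *Assume (A.1)–(A.3), (C.1), $\Theta<\infty$, and one of (i)–(iii). With a suitable stepsize, Algorithm 1 returns a stochastic $\epsilon$-solution after*
$$T=O(1)\Big(1+\frac{(L+G)\Theta}{\epsilon}+\frac{(M^2+\sigma^2)\Theta}{\epsilon^2}\Big)$$
*steps. If $\operatorname{rank}C\le1$, as for problems (1) and (2), the matrix block costs $\tilde O(n^{\bar\omega}T)$ operations. This is $\tilde O(n^2T)$ for $\omega\le5/2$. An arbitrary $C$ adds $\tilde O(n^\omega)$ operations in total.*

For $M=\sigma=0$ this gives the first row of the table.

### 3.3 When F is the gradient of a smooth function

**Proposition 3.2.** *Let $U$ be a compact convex set of Euclidean diameter at most one, and let $h:U\to\mathbb R$ be closed and convex, with its values and Euclidean prox available. Let $f(u,X)$ be convex on the whole space, with an $L$-Lipschitz gradient and with $\|\nabla_Xf\|_F\le G_f$ on $\mathcal Z$. Suppose that exact values and gradients of $f$ are available, together with a feasible point of suboptimality at most a known $\epsilon_0$.*

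*Then, for $\epsilon\le L$, an $\epsilon$-minimizer of $f+h$ over $\mathcal Z$ can be found with probability at least $1-\beta$. This takes $\tilde O(\sqrt{L/\epsilon})$ oracle calls, prox calls and vector operations, and*
$$\tilde O\Big(n^{\bar\omega}\sqrt{L/\epsilon}+n^2\min\{n,\,1+G_f^2/\epsilon^2\}^{\omega-2}\Big)$$
*further operations. Here $\tilde O$ also hides logarithms of $\epsilon_0/\epsilon$ and $G_f/\epsilon$.*

The second term is at most $n^\omega$. With the exponent $9/4$ announced in [23], and $G_f=O(L)$, the whole cost becomes $n^2(L/\epsilon)^{1/2+o(1)}$ up to logarithms. Nothing else in this paper uses that announcement.

### 3.4 The role of fast matrix multiplication

For a symmetric set $\mathcal I$ of entries, consider matrix completion with an $\ell_2$ fit,
$$\min_{X\in\Delta}\|(X-X^0)_{\mathcal I}\|_F=\min_{X\in\Delta}\max_{\|u\|_F\le1}\langle u,(X-X^0)_{\mathcal I}\rangle.\tag{4}$$
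Here $L=G=1$ and $\Theta=O(\log n)$, so Proposition 3.1 solves (4) in $\tilde O(n^{\bar\omega}/\epsilon)$ operations. The relation $\bar\omega=\omega-\frac12$ has the following converse.

**Proposition 3.3.** *Suppose that some algorithm outputs the entries of an $\epsilon$-minimizer of (4), with probability $2/3$, in $\tilde O(n^\mu/\epsilon)$ operations, where $\mu\ge2$. Let $A,B$ be orthogonal $n\times n$ matrices and let $\vartheta\in(0,1]$. Then a matrix within Frobenius distance $\vartheta\|AB\|_F$ of $AB$ can be computed, with probability $2/3$, in $\tilde O(n^{\mu+1/2}/\vartheta^2)$ operations.*

**Discussion.** The number of steps in Proposition 3.1 depends on $\epsilon$ exactly as it does for Stochastic Mirror-Prox with exact prox-mappings [4]. For $\omega\le5/2$, the amortized work per step is within logarithms of the size of one dense oracle answer.

As an example, take the sparse PCA relaxation $\max_{X\in\Delta}\langle A,X\rangle-\rho\sum_{ij}|X_{ij}|$ of [24]. Dualizing the $\ell_1$ term gives $L=G=\rho n$, $\Theta=O(\log n)$ and $C=-A$. For $\omega\le5/2$ the cost is $\tilde O(n^\omega+\rho n^3/\epsilon)$. Smoothing with full decompositions takes $\tilde O(\rho n/\epsilon)$ steps of cost $n^\omega$ each.

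The results have several limits. The query points are near the domain but need not lie in it. The iterates are dense, so the low storage of conditional gradient methods is lost. The constants $L,G,M,\sigma$ refer to the Frobenius norm. Finally, we count exact operations, with large logarithmic factors, and make no claim about bit complexity or practical speed.

## 4 Technical Details

### 4.1 Problems (1) and (2) in the form of Section 2.1

Let $x_2\in\mathbb R^{n_1\times n_2}$. Put $n=n_1+n_2+1$, and partition $X\in\mathbb S^n$ into blocks of sizes $n_1,n_2,1$. Set $x_2=2X_{[12]}$, twice the $(1,2)$ block. For $X\in\Delta$ we have
$$\|x_2\|_{\rm nuc}\le\operatorname{tr}X_{[11]}+\operatorname{tr}X_{[22]}=1-X_{nn}.$$
By the singular value decomposition, every $x_2$ in the unit ball has a lift for which equality holds.

We may therefore replace $h_2(x_2)$ by $\lambda(1-X_{nn})$, which gives the rank-one matrix $C=-\lambda e_ne_n^T$. Mapping a solution back does not increase its suboptimality or duality gap. The map $X\mapsto x_2$ has Frobenius norm $\sqrt2$. Hence it suffices that the original loss and oracle satisfy our hypotheses for $x_2$ within Frobenius distance one of $X_2$. The constants grow by a factor of at most two.

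To verify (i)–(iii), apply monotonicity or convexity at each $\hat z_b$ and average. Then move from $\hat X_{\rm av}$ to $\bar X$. Since $\|F_2\|_F\le G$, this increases the non-composite part by at most $G\|\bar X-\hat X_{\rm av}\|_F$.

### 4.2 Linear algebra

We use two published results. Below, $\|\cdot\|_{\rm op}$ is the spectral norm.

**Fact 1** ([20, Theorems 10.7 and 10.8], with oversampling $k$). *Let $A\in\mathbb S^n$ and $4\le k\le n/2$. Let $\Pi$ be the orthogonal projector onto a $2k$-dimensional space containing the range of $A\Gamma$, where $\Gamma$ is an $n\times2k$ standard Gaussian matrix. With probability $1-O(e^{-k})$,*
$$\|A-\Pi A\Pi\|_{\rm op}\le O(1)\frac{\|A\|_F}{\sqrt k},\qquad\|A-\Pi A\Pi\|_F\le O(1)\min_{\operatorname{rank}A'\le k}\|A-A'\|_F.$$

The cited theorems bound $(I-\Pi)A$, and symmetrizing costs a factor of two. We let $\mathrm{LR}(A,k)=\Pi A\Pi$, or $A$ itself if $2k>n$. Its cost is $\tilde O(c(k))$.

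**Fact 2** (Saff, Schönhage and Varga; see [21, Sections 4.2 and 6.5]). *For all large $d$ there is a polynomial $q_d$ of degree $d$ such that*
$$\sup_{x\ge0}\big|e^{-x}-q_d\big((1+x/d)^{-1}\big)\big|\le O(d2^{-d}).$$
*Its coefficients are bounded by $d^{O(d)}$ and can be computed in $\operatorname{poly}(d)$ operations.*

A *sweep of size $w$* is an orthogonal block-diagonal matrix whose blocks have order at most $2w$. A *pass* is a product of $O(n/w)$ sweeps of a common size $w$. A *frame* of $P\in\mathbb S^n$ is a factorization $P=Q\mathsf TQ^T$, with $\mathsf T$ tridiagonal and $Q$ stored as a list of passes. The next lemma adapts the block band reduction of [19].

**Lemma 4.1.** *Let $k\le n$.*

*(a) A pass, or its transpose, can be applied to an $n\times k$ matrix in $\tilde O(c(k))$ operations.*

*(b) Given a frame of $P$ with $s$ passes, $V\in\mathbb R^{n\times k}$ and $A\in\mathbb S^k$, a frame of $P+VAV^T$ with $s+O(\log n)$ passes can be computed in $\tilde O((s+1)c(k))$ operations.*

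*Proof.* (a) If $w\ge k$, applying one sweep costs $O(nwk^{\omega-2})$, and there are $O(n/w)$ sweeps.

If $w<k$, multiply neighboring factors in pairs, and repeat until $O(n/k)$ factors of bandwidth $O(k)$ remain. The round at bandwidth $w'$ consists of $O(n/w')$ products of cost $O(nw'^{\,\omega-1})$ each, for a total of $O(c(w'))$. Applying the remaining factors costs $O(c(k))$.

(b) Replace $V$ by $Q^TV$, using (a). Split the indices into consecutive blocks of length $w$, the last possibly shorter, where $w$ is $k$ rounded up to a power of two.

A *rotation at $j$* is an orthogonal similarity acting on blocks $j-1$ and $j$. It is chosen by a QR factorization so as to annihilate block $j$ of a given block column. On a matrix of bounded block bandwidth it costs $\tilde O(w^\omega)$.

Suppose that the block bandwidth is $q\in\{2,3\}$ and that block $(j-1,j-1-q)$ is zero. A rotation at $j$ then creates a single block below the band, at position $(j+q,j-1)$. A rotation at $j+q$ removes it and creates one at $(j+2q,j+q-1)$. Continuing in this way restores the band. The rotations at $j,j+q,j+2q,\dots$ act on disjoint indices, so together they form one sweep. We call it the *chase from $j$*.

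First we compress $V$. For $j$ running from the last block down to $2$, annihilate block $j$ of $V$ by the chase from $j$, applied to $\mathsf T$ with $q=2$. Block $(j-1,j-3)$ is zero at that moment, because $\mathsf T$ started out tridiagonal and earlier chases acted only on blocks $j$ and higher. The later rotations of the chase meet only zero blocks of $V$. After this pass, $V$ is supported on its first block. Adding $VAV^T$ therefore leaves block bandwidth $2$.

Next we reduce the band. To pass from block bandwidth $q$ to $q-1$, annihilate block $(i+q,i)$ by the chase from $i+q$, for $i=1,2,\dots$. The block required to be zero was annihilated for the preceding $i$, and finished columns are not refilled. This is one pass.

A block-tridiagonal matrix with block length $w$ has block bandwidth $3$ with block length $w/2$. So $O(\log n)$ passes reach a tridiagonal matrix. A pass at length $w'$ has $O((n/w')^2)$ rotations and costs $\tilde O(c(w'))$. Append the new passes to $Q$. ∎

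**Lemma 4.2.** *Let $\Lambda\in\mathbb S^n$ be given, with $\|\Lambda\|_F\le e^{O(\ell)}$. Suppose that we have a frame, with $\tilde O(1)$ passes, of a matrix $\hat\Lambda$ such that $\|\Lambda-\hat\Lambda\|_{\rm op}\le1$. These data determine a symmetric matrix $E$ with*
$$\Big\|\frac E{\|E\|_F}-\Big(\frac{e^\Lambda}{\operatorname{tr}e^\Lambda}\Big)^{1/2}\Big\|_F\le\zeta,$$
*which can be applied to $k\le n$ vectors in $\tilde O(c(k))$ operations.*

*Proof.* Bisection on the tridiagonal factor finds $s$ with $1\le s-\lambda_{\max}(\hat\Lambda)\le2$. Put $A=(sI-\Lambda)/2$ and $\hat A=(sI-\hat\Lambda)/2$. Both matrices are positive semidefinite, and $\|e^{-A}\|_F\ge e^{-3/2}$. The target matrix is $e^{-A}/\|e^{-A}\|_F$.

The frame lets us apply $R=(I+\hat A/d)^{-1}$ in $\tilde O(c(k))$ operations. Moreover,
$$(I+A/d)^{-1}=\sum_{i\ge0}R\big((\hat A-A)R/d\big)^i,$$
where the $i$th term is symmetric and has norm at most $(2d)^{-i}$. Truncate the series after a sufficiently large multiple of $d$ terms, and let $E$ be $q_d$ of the result. By Fact 2, $\|E-e^{-A}\|_{\rm op}=O(d2^{-d})$. Take $d=O(\log(n/\zeta))$. ∎

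### 4.3 Proof of Theorem 3.1

A *failure* is a violation of the bounds in Fact 1, or of one of the tail bounds in step 4°. There are $O(T)$ such events, and each will have conditional probability at most a small multiple of $\beta/T$. Let $\mathcal G$ be the event that none occurs, so that $\Pr(\mathcal G)\ge1-\beta$. Pathwise statements below are made on $\mathcal G$. Sums over $a$ run over non-root nodes unless stated otherwise, and sums over $b$ run over leaves.

By Fact 1 and the choice of $r$, line [1] changes $C$ by at most $1/(\eta T)$ in spectral norm. This changes $\mathrm{Res}$ by at most $2/(\eta T)$. From now on, $C$ denotes the replaced matrix.

**1°. The tree.** Write $a\preceq b$ if $a$ is a non-root node on the path from $0$ to $b$, with $b$ included. Each non-root node $a$ has exactly $m_a$ leaves $b\succeq a$. A path has at most $J+1$ non-root nodes, the numbers $m_a$ do not increase along it, and $\sum_{a\preceq b}1/m_a\le3$.

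A dyadic block of $2^j$ iterations consists of two blocks of half the length, or of one step if $j=0$, followed by one pull-back toward its initial state. By induction, it changes $y$ by $(1-\alpha)^{j+1}$ times the sum of its vectors $[g_b]$. For an integer $a$, the states $y_{a^-}$ and $y_a$ are the start and the end of a block of length $m_a$.

Since $(1-\alpha)^{J+1}\ge1/e$ and the oracle answers are clipped, every non-root node satisfies
$$m_a/e\le\tau_a-\tau_{a^-}\le m_a,\qquad\|Y_a-Y_{a^-}\|_F\le\tau_a-\tau_{a^-}.\tag{5}$$

**2°. Preconditioners and cost.** By (5), $\|Y_a\|_F\le\tau_a$, and therefore
$$\|Y_a/\tau_a-Y_{a^-}/\tau_{a^-}\|_F\le2m_a/\tau_a.$$
If $a\preceq a'$, then $\tau_{a'}\le\tau_a+m_a\le(1+e)\tau_a$. Summing the errors of Fact 1 along a path gives
$$\|\tau_{a'}P_{a'}-(Y_{a'}-\tau_{a'}\eta C)\|_{\rm op}\le O(1)\sum_{a\preceq a'}\frac{\tau_{a'}}{K\tau_a}\le1.$$
Each frame has $O(J\log n)$ passes, so Lemma 4.2 applies. It shows that $S_a=E_a/\|E_a\|_F$ satisfies $\|S_a-X_a^{1/2}\|_F\le\zeta$. Put $S_0=B_0$.

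Line [1] and the frame of $P_0$ cost $\tilde O(c(r))$. By (3), $\mathrm{Sketch}(a)$ costs $\tilde O(c(K^2m_a^2))=\tilde O(n^{\bar\omega}m_a)$. Since $\sum_am_a\le(J+1)T$, all the sketches together cost $\tilde O(n^{\bar\omega}T)$.

**3°. The movement is summable at every scale.** Define
$$\Phi_y(z)=\langle\chi,u\rangle+\langle Y,X\rangle-\tau\eta H(z)-\varphi(u)-\operatorname{tr}X\log X-\log n,$$
and let $\Phi(y)=\max_{z\in\mathcal Z}\Phi_y(z)$. The maximizer is $z(y)$, and $\Phi(0)=0$. Put
$$d(z,z')^2=\|u-u'\|^2+\|X^{1/2}-X'^{1/2}\|_F^2,\qquad\delta_a=d(z_a,z_{a^-}).$$
On $\mathcal Z$ we have $\|z-z'\|\le2d(z,z')$.

The relative entropy of $X$ with respect to $X'$ is at least $-2\log\operatorname{tr}(X^{1/2}X'^{1/2})$ [25], and hence at least $\|X^{1/2}-X'^{1/2}\|_F^2$. Together with the strong convexity of $\varphi$, this gives
$$\Phi_y(z)\le\Phi(y)-\tfrac12d(z,z(y))^2.\tag{6}$$

Consider one step, with $b=t+\frac12$. We have $\Phi_{y_t+[g_b]}(z)=\Phi_{y_b}(z)-\eta\langle g_b-g_t,z\rangle$. Apply (6) at $y_b$ and maximize over $z$ to get
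$$\Phi(y_t+[g_b])\le\Phi(y_b)-\eta\langle g_b-g_t,z_b\rangle+2\eta^2\|g_b-g_t\|_*^2.$$
Also $\Phi(y_b)=\Phi_{y_t}(z_b)-\eta(\langle g_t,z_b\rangle+H(z_b))$. Applying (6) at $y_t$ yields
$$\Phi(y_t+[g_b])-\Phi(y_t)\le-\eta\big(\langle g_b,z_b\rangle+H(z_b)\big)+2\eta^2\|g_b-g_t\|_*^2-\tfrac12\delta_b^2.\tag{7}$$

Now consider a pull-back $y^+=(1-\alpha)y'+\alpha y$. The function $\Phi_y(z)$ is affine in $y$. Evaluating at $z(y^+)$ and using (6), we obtain
$$\Phi(y^+)-\Phi(y)\le(1-\alpha)\big(\Phi(y')-\Phi(y)\big)-\tfrac\alpha2d(z(y^+),z(y))^2.\tag{8}$$

Apply (8) recursively to all dyadic blocks. Every step lies in exactly $J+1$ blocks, so every inequality (7) receives the same weight $\varpi=(1-\alpha)^{J+1}\ge1/e$. Each last term of (8) receives weight at least $\varpi$. On the other hand, $y_T=\varpi\sum_b[g_b]$ and $\Phi(y_T)\ge\Phi_{y_T}(z)$. After division by $\varpi$, we get for all $z\in\mathcal Z$
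$$\begin{aligned}\eta\sum_b\big[\langle g_b,z_b-z\rangle+H(z_b)-H(z)\big]\le{}&e(\varphi(u)+\log n)+2\eta^2\sum_b\|g_b-g_{b^-}\|_*^2\\&-\frac12\sum_b\delta_b^2-\frac\alpha2\sum_{t=1}^{T-1}\delta_t^2.\end{aligned}\tag{9}$$

**4°. One sketch.** Write $B_a=e^{\theta_a}S_a$ and $s_a=\|S_a-S_{a^-}\|_F$. With $d_a=\delta_a+2\zeta$, we have $s_a\le\min\{2,d_a\}$. Put $\Sigma=\Omega\Omega^T-I$ and
$$N_a=B_a\Sigma B_a-B_{a^-}\Sigma B_{a^-}=(B_a-B_{a^-})\Sigma B_a+B_{a^-}\Sigma(B_a-B_{a^-}).$$
If $k\ge n$, then $N_a=0$ and $\theta_a=\theta_{a^-}$. Otherwise, Gaussian fourth moments give, for fixed matrices $A,A'$,
$$\mathbb E\|A\Sigma A'\|_F^2\le\tfrac2k\|A\|_F^2\|A'\|_F^2,\qquad\mathbb E\langle A,\Sigma\rangle^2\le\tfrac2k\|A\|_F^2.$$

We also need tail bounds. A quadratic polynomial in Gaussian variables has $L^q$ norm at most $q-1$ times its $L^2$ norm [26, Theorem 5.10]. By Minkowski's inequality, the same holds for values in a Euclidean space. Such a polynomial thus exceeds $O(\ell)$ times its $L^2$ norm with probability at most a small multiple of $\beta/T$. We apply this to the four quadratic polynomials that follow.

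The variable $\|S_a\Omega'\|_F^2-1$ is centered, with variance at most $2/k$. The variable $\|S_a\Omega'\|_F^2-\|S_{a^-}\Omega'\|_F^2$ is centered, with variance at most $8s_a^2/k$. Unless there is a failure, it follows that
$$|\theta_a-\theta_{a^-}|\le O(\ell)\,s_a/(Km_a).$$
Summing along the path gives $|\theta_a|\le1$, and so $\|B_a-B_{a^-}\|_F=O(s_a)$.

Now condition on everything that precedes the draw of $\Omega$, and suppose that no failure has occurred so far. Then $N_a$ is centered. For a number $\kappa=O(\ell)/K$, the moment bounds and the tail bounds for $N_a$ and $\operatorname{tr}N_a$ give
$$\mathbb E\big(\|N_a\|_F+|\operatorname{tr}N_a|\big)^2\le\frac{\kappa^2s_a^2}{m_a^2},\tag{10}$$
$$\|N_a\|_F+|\operatorname{tr}N_a|+|\theta_a-\theta_{a^-}|\le\frac{\kappa s_a}{m_a}\quad\text{unless there is a failure.}\tag{11}$$

**5°. The accumulated error.** Define
$$\mathcal E=\sum_a\|\hat X_a-X_a\|_F^2+\Big\|\sum_b(\hat X_b-X_b)\Big\|_F+\eta\Big|\sum_b\langle F_2(\hat z_b),\hat X_b-X_b\rangle\Big|.$$
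We claim that, on $\mathcal G$,
$$\mathcal E\le O(\kappa\ell)\sum_a\delta_a^2+\eta^2M^2T+\Xi_0,\qquad\text{where }\Xi_0\ge0,\quad\mathbb E\,\Xi_0=O(1).\tag{12}$$

For a node $a'$, let $\pi_{a'}=\kappa\sum_{a\preceq a'}s_a/m_a\le6\kappa$. Step (d) of the sketch telescopes to
$$W_{a'}=e^{2\theta_{a'}}S_{a'}^2+\sum_{a\preceq a'}N_a.$$
By (11), $\operatorname{tr}W_{a'}=1+O(\pi_{a'})$. Since $\operatorname{tr}S_{a'}^2=1$,
$$\hat X_{a'}-S_{a'}^2=\frac1{\operatorname{tr}W_{a'}}\sum_{a\preceq a'}\big(N_a-S_{a'}^2\operatorname{tr}N_a\big).\tag{13}$$
In particular, $\|\hat X_{a'}-X_{a'}\|_F\le O(\pi_{a'})+2\zeta\le\frac12$. So all queries made before the first failure lie in $U\times\Delta^+$.

For a leaf $b$ and a node $a\preceq b$, put
$$D_{ab}=\sum_{a\prec a'\preceq b}d_{a'},\qquad q_b=\sum_{a\preceq b}\frac{d_a^2}{m_a},\qquad\mathcal Q=\sum_ad_a^2.$$
Then $\|z_b-z_a\|\le2D_{ab}$. Counting the leaves below each node gives $\sum_bq_b=\mathcal Q$. Since $m_a$ does not increase along a path, the Cauchy–Schwarz inequality gives
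$$\pi_b^2\le3\kappa^2q_b,\qquad\sum_{a\preceq b}\frac{d_a}{m_a}D_{ab}\le\Big(\sum_{a\preceq b}\frac{d_a}{\sqrt{m_a}}\Big)^2\le(J+1)q_b.\tag{14}$$
As $\pi_t\le\pi_{t+1/2}$, the first term of $\mathcal E$ is $O(\kappa^2\mathcal Q+1)$.

Let $N_a^\circ=N_a-X_a\operatorname{tr}N_a$, so that $\|N_a^\circ\|_F\le\kappa s_a/m_a$. In (13), replace the denominator by $1$, then $S_b^2$ by $X_b$, and then $X_b$ by $X_a$ in the term indexed by $a$. By (11) and (14),
$$\Big\|\hat X_b-X_b-\sum_{a\preceq b}N_a^\circ\Big\|_F\le O(\kappa\ell q_b+\zeta).\tag{15}$$

The matrix $F_2(\hat z_b)$ depends on $N_a$, so we compare it with $F_2(z_a)$, which does not. By (A.3),
$$\eta\|F_2(\hat z_b)-F_2(z_a)\|_F\le O(D_{ab}+\pi_b+\zeta)+\eta M.$$
Using (14) and $\eta M\pi_b\le\eta^2M^2+\pi_b^2$, we get
$$\eta\sum_{a\preceq b}\big|\langle F_2(\hat z_b)-F_2(z_a),N_a^\circ\rangle\big|\le O(\kappa\ell q_b+\zeta)+\eta^2M^2.\tag{16}$$

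Sum (15) and (16) over the leaves, and use $\eta G\le1$. The last two terms of $\mathcal E$ are then at most
$$2\|\mathcal M\|+O(\kappa\ell\mathcal Q+1)+\eta^2M^2T,$$
where
$$\mathcal M=\sum_am_a\big(N_a^\circ,\ \eta\langle F_2(z_a),N_a^\circ\rangle\big)\in\mathbb S^n\times\mathbb R.$$

It remains to bound $\mathcal M$. Put $v_a=s_a^2$. If a failure precedes the draw of $\Omega$ at node $a$, redefine both $v_a$ and the $a$th term of $\mathcal M$ to be zero. In time order, the terms of $\mathcal M$ are then martingale differences. The numbers $v_a$ are predictable, and by (10) the conditional second moments are at most $2\kappa^2v_a$.

Let $V_a=\sum_{a'\le a}v_{a'}$, and let $V\le8T$ be the total. At node $a$, the expectation of the squared norm of the partial sum, divided by $1+V_a$, grows by at most $2\kappa^2\mathbb E[v_a/(1+V_a)]$. Therefore
$$\mathbb E\frac{\|\mathcal M\|^2}{1+V}\le2\kappa^2\log(1+8T).$$
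On $\mathcal G$ we have $V\le\mathcal Q$, so
$$\|\mathcal M\|\le\kappa(1+\mathcal Q)+\frac{\|\mathcal M\|^2}{\kappa(1+V)}.$$
The last term has mean $O(\kappa\ell)=O(1)$. Finally, $\mathcal Q\le2\sum_a\delta_a^2+O(1)$. This proves (12).

**6°. Rounding.** Let $X_{\rm av}\in\Delta$ be the average of the exact matrices $X_b$. It lies within Frobenius distance $k^{-1/2}$ of a matrix of rank $k$, for every $k$. By Fact 1, the matrix $A$ in $\mathrm{Round}$ satisfies
$$\|A-\hat X_{\rm av}\|_F+\|A-X_{\rm av}\|_F\le O(\mathcal E+1)/T.$$
Also $\|A-X_{\rm av}\|_F\le3$. Let $\gamma$ be the smallest grid value that is at least $\|A-X_{\rm av}\|_F$, so that $\gamma=O(\mathcal E+1)/T$.

The projection $X^\gamma$ of $A-\gamma C/G$ minimizes $\langle C,X\rangle+\frac G{2\gamma}\|X-A\|_F^2$ over $\Delta$. Comparing it with $X_{\rm av}$ gives
$$\langle C,X^\gamma\rangle+G\|X^\gamma-A\|_F\le\langle C,X^\gamma\rangle+\tfrac G{2\gamma}\|X^\gamma-A\|_F^2+\tfrac{G\gamma}2\le\langle C,X_{\rm av}\rangle+G\gamma.$$
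Since $\eta G\le1$ and $\eta T\zeta(G+\|C\|_F)\le1$, we conclude that
$$\eta T\big(\langle C,\bar X-X_{\rm av}\rangle+G\|\bar X-\hat X_{\rm av}\|_F\big)\le O(\mathcal E+1).\tag{17}$$

To compute the projections, recall that the projection of a matrix $A'$ onto $\Delta$ is $(A'-sI)_+$, where $s$ makes the trace equal to one. For fixed $s$, start Heron's iteration
$$R\leftarrow\tfrac12\big(R+(A'-sI)^2R^{-1}\big)$$
at a large multiple of $I$. It converges to $|A'-sI|$ from above, and each iteration at least halves the error. Thus $\frac12(A'-sI+R)$ is a positive semidefinite approximation of $(A'-sI)_+$. Bisection on $s$, followed by division by the trace, gives a point of $\Delta$ of accuracy $\zeta$ after $\tilde O(1)$ inversions.

Here $A'=A-\gamma C/G$ is factored, with rank $O(K^2(T^2+r))$. All iterates are multiples of the identity on the orthogonal complement of its factors. Rounding therefore costs $\tilde O(c(T^2)+c(r))$. With (3) and step 2°, this proves the operation count.

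**7°. Conclusion.** For every node $a$, including the root, let $\nu_a$ be the unclipped oracle answer minus $F(\hat z_a)$. Set $\nu_a=0$ from the first failure on. These are martingale differences, and $\mathcal N=\eta^2\sum_{\text{all }a}\|\nu_a\|_*^2$ has mean at most $2\eta^2\sigma^2T$.

Since $G\le1/(2\eta)$, clipping preserves the bound $\|g_a-F(\hat z_a)\|_*\le\|\nu_a\|_*$. It moves the answer by at most $(\|\nu_a\|_*-\frac1{2\eta})_+\le\frac\eta2\|\nu_a\|_*^2$.

By (A.3) and $\eta L\le\frac18$,
$$2\eta^2\sum_b\|g_b-g_{b^-}\|_*^2\le\tfrac14\sum_b\delta_b^2+O(\mathcal E+\mathcal N+\eta^2M^2T).\tag{18}$$

To replace $g_b$ by $F(\hat z_b)$ in (9), we use an auxiliary sequence, as in [4]. Apply (7) with $H=0$, with $g_t=0$, with $-\nu_b$ in place of $g_b$, and without pull-backs. This produces points $z_b'\in\mathcal Z$, each determined by earlier noise, such that
$$-\eta\sum_b\langle\nu_b,z_b'-z\rangle\le\varphi(u)+\log n+2\mathcal N.$$
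Adding the effect of clipping gives
$$\eta\sum_b\langle F(\hat z_b)-g_b,z_b-z\rangle\le\varphi(u)+\log n+3\mathcal N+\Xi_1,\tag{19}$$
where $\Xi_1=\eta|\sum_b\langle\nu_b,z_b-z_b'\rangle|$. The sum inside is a martingale, so $\mathbb E\,\Xi_1\le\eta\sigma D\sqrt T$.

Add (9), (17), (18) and (19), and use the last term of $\mathcal E$ to pass from $z_b$ to $\hat z_b$. Since $\alpha/2\le\frac14$,
$$\eta T\,\mathrm{Res}(z)\le4(\varphi(u)+\log n)-\frac\alpha2\sum_a\delta_a^2+O(\mathcal E+\mathcal N+\eta^2M^2T+1)+\Xi_1.$$
Now insert (12). We have $\kappa\ell=O(1/(K_0\ell))$ and $1/\alpha=O(\ell)$. For large $K_0$, the total coefficient of $\sum_a\delta_a^2$ is therefore negative, and that sum can be dropped. Apart from $4\varphi(u)$, the remaining terms are nonnegative and do not depend on $z$. Divided by $\eta T$, they form a random variable $\Xi$ with the stated mean. ∎

### 4.4 Proof of Proposition 3.1

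Strong convexity gives $D=O(\sqrt\Theta)$. Choose
$$\eta=\min\Big\{\frac1{8(L+G)},\ \sqrt{\frac\Theta{(M^2+\sigma^2)T}}\Big\}.$$
Theorem 3.1 bounds the error, outside an event of probability $\beta$, by a random variable of mean
$$O(1)\Big(\frac{(L+G)\Theta}T+\sqrt{\frac{(M^2+\sigma^2)\Theta}T}\Big).$$
Take $T$ to be the smallest admissible power of two for which this is at most $\epsilon$. Use $r=1$ if $\operatorname{rank}C\le1$, and $r=n$ otherwise. ∎

### 4.5 Proof of Proposition 3.2

We show how to halve the suboptimality bound $\epsilon_0>\epsilon$ of a point $x_0=(u_0,X_0)\in\mathcal Z$. Let $x_*=(u_*,X_*)$ be a minimizer, with value $\mathrm{Opt}$. Put
$$\mathcal B(x)=f(x)-f(x_*)-\langle\nabla f(x_*),x-x_*\rangle.$$
Smoothness and optimality give
$$\|\nabla f(x)-\nabla f(x_*)\|^2\le2L\mathcal B(x)\quad\text{for all }x,\tag{20}$$
$$\langle\nabla f(x_*),z-x_*\rangle+h(u)-h(u_*)\ge0\quad\text{for all }z\in\mathcal Z.\tag{21}$$
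In particular, $\mathcal B(x_0)\le\epsilon_0$. With $\rho=3\sqrt{L\epsilon_0}$ and $C=\nabla_Xf(x_0)$, it follows that $\|C-\nabla_Xf(x_*)\|_F\le\rho/2$.

**1°. A bilinear reformulation.** Let $f^*$ be the convex conjugate of $f$, and consider
$$\mathcal L(u,V,X;w,R)=\langle w,(u,V)\rangle-f^*(w)+h(u)+\langle C+R,X-V\rangle.$$
We minimize over $u\in U$, $\|V\|_F\le1$ and $X\in\Delta$. We maximize over $w\in\operatorname{dom}f^*$ and $\|R\|_F\le\rho$.

Take $(u,V,w,R)$ as the proximal block, with composite term $h(u)+f^*(w)$ and squared norm
$$\|u\|^2+\|V\|_F^2+(\|w\|^2+\|R\|_F^2)/\rho^2.$$
The distance-generating function is
$$\varphi=\tfrac12\|u-u_0\|^2+\tfrac12\|V\|_F^2+\frac{\|R\|_F^2}{2\rho^2}+\frac L{\rho^2}\psi(w),$$
where $\psi(w)=f^*(w)-\langle w,x_0\rangle+f(x_0)\ge0$.

Since $f^*$ is $1/L$-strongly convex, (A.1) holds. A prox call consists of one prox of $h$, two projections onto balls, and one gradient of $f$. Indeed, the minimizer of $sf^*(w)-\langle\chi,w\rangle$ is $\nabla f(\chi/s)$. The remaining operator is affine, with Lipschitz constant at most $2\rho$, and its $X$-component is $F_2=R$. So Theorem 3.1 applies with $G=\rho$, $M=\sigma=0$ and $\eta=1/(24\rho)$.

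Take failure parameter $\frac14$, and let $T$ be a sufficiently large multiple of $(1+\sqrt{L/\epsilon_0})\log n$. Compare with $(u_*,X_*,X_*)$, at which $\mathcal L\le\mathrm{Opt}$. By (iii) and Markov's inequality, with probability at least $\frac12$,
$$\mathcal L(\bar u,\bar V,\bar X;w,R)-\mathrm{Opt}\le\theta\epsilon_0+\theta\psi(w)\quad\text{for all }w,R,\qquad\theta=\tfrac16.\tag{22}$$

**2°. Halving the error.** Put
$$(u',V',X')=\frac{(\bar u,\bar V,\bar X)+\theta(u_0,X_0,X_0)}{1+\theta},\qquad x'=(u',V'),\qquad N=X'-V'.$$
Then $(u',X')\in\mathcal Z$. Maximizing (22) over $w$ and $R$ gives
$$(1+\theta)\big[f(x')+\langle C,N\rangle+\rho\|N\|_F\big]-\theta f(x_0)+h(\bar u)-\mathrm{Opt}\le\theta\epsilon_0.$$
By the convexity of $h$ and the bound on the suboptimality of $x_0$,
$$f(x')+h(u')+\langle C,N\rangle+\rho\|N\|_F-\mathrm{Opt}\le2\theta\epsilon_0=\epsilon_0/3.\tag{23}$$

By (21) at $(u',X')$, the left side of (23) is at least $\mathcal B(x')+\frac\rho2\|N\|_F$. Hence $\|N\|_F\le2\epsilon_0/(3\rho)$, and (20) gives $\|\nabla_Xf(x')-C\|_F\le\rho$. Smoothness and (23) now yield
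$$f(u',X')+h(u')-\mathrm{Opt}\le\frac{\epsilon_0}3+\frac L2\|N\|_F^2\le\frac{\epsilon_0}2.$$

**3°. Cost.** Repeat each stage $\tilde O(1)$ times and keep the point with the least objective value. All $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages then succeed with probability at least $1-\beta$. Their lengths sum to $\tilde O(\sqrt{L/\epsilon})$. In every stage, $\eta T=\tilde O(1/\epsilon)$ and $\|C\|_F\le G_f$. Thus $r=\tilde O(1+G_f^2/\epsilon^2)$ is admissible in Theorem 3.1, and the operation count follows. ∎

### 4.6 Proof of Proposition 3.3

In dimension $3n$, prescribe the displayed blocks of
$$3nX^0=\begin{pmatrix}I&A&*\\A^T&I&B\\ *&B^T&I\end{pmatrix}.$$
The Gram matrix of the block rows $A,I,B^T$ has these blocks, so the optimal value of (4) is zero.

Let $X$ be an $\epsilon$-minimizer. Put $Z=3nX$ and $\delta=3n\epsilon$, and write the blocks of $Z$ as $Z_{ij}=V_iV_j^T$. Every prescribed block is matched to within $\delta$ in Frobenius norm.

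For $R=V_1-AV_2$ we have
$$RR^T=Z_{11}-Z_{12}A^T-AZ_{21}+AZ_{22}A^T.$$
This expression vanishes at the prescribed values. So $\|RR^T\|_F\le4\delta$ and $\|R\|_F^2\le4\delta\sqrt n$.

The nonzero eigenvalues of $V_3^TV_3$ are those of $Z_{33}$. Hence $V_3^TV_3\preceq I+N$ for some $N$ with $\|N\|_F\le\delta$. It follows that
$$\|RV_3^T\|_F^2=\langle R^TR,V_3^TV_3\rangle\le4\delta\sqrt n+4\delta^2.$$

Finally, $Z_{13}-AB=RV_3^T+A(Z_{23}-B)$. Choose $\epsilon=\vartheta^2/(96\sqrt n)$, so that $\delta=\vartheta^2\sqrt n/32$. Then
$$\|Z_{13}-AB\|_F\le\vartheta\sqrt n=\vartheta\|AB\|_F,$$
and the cost is $\tilde O(n^{\mu+1/2}/\vartheta^2)$. ∎

## References

[1] N. He and Z. Harchaoui. Stochastic semi-proximal Mirror-Prox. NIPS Workshop on Optimization for Machine Learning, 2015.

[2] N. He and Z. Harchaoui. Semi-proximal Mirror-Prox for nonsmooth composite minimization. NIPS, 2015.

[3] A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

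[4] A. Juditsky, A. Nemirovski and C. Tauvel. Solving variational inequalities with stochastic Mirror-Prox algorithm. *Stochastic Systems*, 2011.

[5] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

[6] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[7] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[8] K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. arXiv:2010.01848.

[9] K.-H. Giang-Tran and S. Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275.

[10] M. Baes, M. Bürgisser and A. Nemirovski. A randomized Mirror-Prox method for solving structured large-scale matrix saddle-point problems. *SIAM J. Optim.*, 2013.

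[11] Y. Carmon, J. C. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. arXiv:1903.02675.

[12] D. Garber and A. Kaplan. On the efficient implementation of the matrix exponentiated gradient algorithm for low-rank matrix optimization. arXiv:2012.10469.

[13] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 1990.

[14] Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.*, 2007.

[15] M. R. Zhang, J. Lucas, G. Hinton and J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.

[16] T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret and M. Jaggi. Taming GANs with Lookahead-Minmax. ICLR, 2021.

[17] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[18] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

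[19] A. Schönhage. Unitäre Transformationen großer Matrizen. *Numer. Math.* 20, 1972/73.

[20] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 2011.

[21] S. Sachdeva and N. K. Vishnoi. Approximation theory and the design of fast algorithms. arXiv:1309.4882.

[22] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.

[23] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[24] A. d'Aspremont, L. El Ghaoui, M. I. Jordan and G. R. G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[25] E. A. Carlen and E. H. Lieb. Remainder terms for some quantum entropy inequalities. *J. Math. Phys.*, 2014.

[26] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
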